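# Learning Gradient Weights from Approximate Local Averages: a Sharp Trade-off at $\sqrt d$ Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Weighting (GW) fits a kernel regressor, rescales the coordinates by the estimated variation of the fit, and fits again. Kpotufe, Boularias, Schultz and Kim (2016) stop after two passes and suggest iterating. We determine what iteration can achieve in the following model. In each of $k$ passes, a procedure chooses a metric and reads the averages of the outputs over its balls, up to a worst-case error equal to an $n^{-o(1)}$ fraction of their standard deviation. The noise is Gaussian. The inputs are either uniform on $[0,1]^d$, with diagonal metrics, or Gaussian, with arbitrary Mahalanobis metrics. The targets are Lipschitz functions whose average finite difference along each coordinate is comparable to their largest slope along it.

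Let $n\to\infty$, and then let $d\to\infty$ with $k/\sqrt d\to\tau$. The largest fraction of the oracle rate exponent that can be guaranteed tends to
$$\frac{G(\tau)}{1+G(\tau)},\qquad G(\tau)=\tau\int_0^\tau e^{(\tau^2-x^2)/2}\,dx .$$
A modified multi-pass GW with diagonal weights attains this limit. The lower bound rests on a Fourier decay estimate for ellipsoids that is uniform in their shape.

**Keywords:** nonparametric regression, feature weighting, metric learning, adaptivity, lower bounds.

## 1. Introduction

A Lipschitz function $f$ of $d$ variables can be estimated from $n$ noisy values with squared error of order $n^{-2/(d+2)}$, and in general no better (Stone, 1982). If the slopes of $f$ along the coordinates are very unequal, a kernel regressor in a suitably weighted metric does much better. Kpotufe et al. (2016) proposed to learn the weights from finite differences of a preliminary fit. They showed that good weights improve the error bound, and that their estimated weights are consistent. In their Section 6.3 they suggest repeating the procedure.

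These results leave open how much of the gain from *ideal* weights survives when the weights are *learned*. The difficulty is circular. A small slope can only be measured by an accurate fit, and an accurate fit needs good weights. We quantify this circularity for procedures built on local averages.

### 1.1 Multi-pass GW for distance-based methods

A *pass* is the use of one metric
$$\rho_{\mathbf W}(x,x')=\big((x-x')^\top\mathbf W(x-x')\big)^{1/2}.$$
During a pass, the procedure reads the average output over balls of this metric, at all radii, up to a small fraction of the standard deviation of that average. It must tolerate any error of that size. It may use any rule to select the next metric. The *efficiency* of $k$ passes is the fraction of the rate exponent of ideal weights that can be guaranteed for all targets.

For the input distributions and targets described in the abstract, and defined in Section 2.1, we prove the following.

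- **Two passes do not remove the curse of dimension.** For $d\ge3$, functions of two variables force an error of at least $n^{-4/(d+2)}$. Ideal weights give $n^{-1/2+o(1)}$ or better on the same functions.
- **The transition occurs at $\sqrt d$ passes.** As $d\to\infty$, the efficiency of $\sqrt d$, $2\sqrt d$ and $3\sqrt d$ passes tends to about $0.585$, $0.946$ and $0.997$. Efficiency one requires $d$ or $d+1$ passes.
- **Full matrices do not change the limit.** For Gaussian inputs the lower bound allows every Mahalanobis metric, and diagonal weights match it in the limit.

The lower bound on the error also holds when the worst-case errors are replaced by small random perturbations of the statistics used to update the metric. In that form it applies to box-kernel GW on the original data (Section 5.1).

### 1.2 Related Work

The closest work is Kpotufe et al. (2016), together with its extension to the expected gradient outer product by Trivedi et al. (2014). Both prove consistency of the estimated metric. Neither bounds from below the error of regression in the learned metric.

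Iterated reweighting has mostly been studied through upper bounds. Hristache et al. (2001) refine a metric in order $\log n$ steps to estimate an index space, and the rodeo of Lafferty and Wasserman (2008) shrinks bandwidths greedily. Recursive feature machines (Radhakrishnan et al., 2024) alternate kernel ridge regression with gradient-based metric updates. For polynomial targets, with $n$ polynomial in $d$, Zhu et al. (2025, 2026) prove guarantees for a bounded number of such updates. Kokot et al. (2026) analyze an iteration localized at a query point. These methods use local linear or ridge fits on exact data, which our lower bound does not cover. We know of no earlier matching bounds on the number of metrics that a reweighting procedure must try.

Some restriction on the procedure is necessary, since model selection adapts to anisotropy without loss in the exponent (Barron et al., 1999).

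We borrow several ideas. Answers with a tolerance come from statistical queries (Kearns, 1998). Revealing one coordinate per query is the resisting oracle of Nemirovski and Yudin (1983). Our hard functions are multiscale relatives of the staircases of Abbe et al. (2022). The contrast between radial kernels and ridge functions goes back to Donoho and Johnstone (1989). Fourier decay for a fixed smooth convex body with positive curvature is classical (Herz, 1962), and writing the indicator of an ellipsoid as an integral of complex Gaussians is standard in lattice point counting (see Bentkus and Götze, 1997). We need an estimate that survives arbitrary degeneration of the ellipsoid, and we prove one below.

### 1.3 Paper Outline

Section 2 gives the model and the main theorem. Section 3 proves the lower bound. Section 4 presents the matching procedure and completes the proof. Section 5 discusses the assumptions. Sampling lemmas and Fourier estimates are proved in the appendices.

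## 2. The Limits of Multi-Pass Weighting

### 2.1 Theoretical setup

#### 2.1.1 Marginal, noise and metrics

We have i.i.d. inputs $\mathbf X=(X_a)_{a\le n}$ drawn from $\mu$, and outputs $\mathbf Y=f(\mathbf X)+\xi$. The noise $\xi\sim N(0,I_n)$ is independent of $\mathbf X$. Write $Q=[0,1]^d$.

**Assumption 2.1** *One of the following holds.*

- **(U)** *$\mathcal X=Q$, $\mu$ is uniform, and the allowed matrices $\mathbf W\succeq0$ are diagonal.*
- **(G)** *$\mathcal X=\mathbb R^d$, $\mu$ is standard Gaussian, and all matrices $\mathbf W\succeq0$ are allowed.*

This assumption is in force throughout. The dimension is fixed as $n\to\infty$. Constants, including those implicit in $\lesssim$, may depend on $d$ and other fixed parameters. They do not depend on $n$, $f$, $\mathbf W$ or the tolerance.

#### 2.1.2 Regression function and oracle rate

Let $\lambda_i=\sup_{\mathcal X}|f_i'|$. With the step $t=1/4$, define
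$$\Delta_if(x)=\frac{|f(x+te_i)-f(x-te_i)|}{2t}\,\mathbf 1\{x\pm te_i\in Q\}.$$

**Definition 1 (The classes $\mathcal L$ and $\mathcal F$)** *The class $\mathcal L$ consists of the $C^1$ functions on $\mathcal X$ with $|f|\le1$ and all $\lambda_i\le1$. The class $\mathcal F$ consists of those $f\in\mathcal L$ with $\int\Delta_if(x)\,dx\ge\lambda_i/8$ for every $i$.*

This condition expresses the premise of GW, that averaged differences reflect the largest slopes. Any smaller positive constant could replace $1/8$.

Put $\ell_i=\log_n(1/\lambda_i)\in[0,\infty]$. The *oracle exponent* $\alpha^*=\alpha^*_n(f)\in[\frac1{d+2},\frac12]$ is the solution of
$$2\alpha^*+\sum_{i}(\alpha^*-\ell_i)_+=1. \tag{1}$$
The ideal weights $\mathbf W_i\propto\max(\lambda_i,n^{-\alpha^*})^2$ give squared error at most $n^{-2\alpha^*+o(1)}$, by Lemma 10 below. If $f$ depends on only $r$ coordinates, then $\alpha^*\ge1/(r+2)$.

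#### 2.1.3 Procedures

For $h>0$, the ball $B_{\mathbf W}(c,h)=\{x\in\mathbb R^d:\rho_{\mathbf W}(x,c)\le h\}$ is *admissible* if $|c|\le\log n$ and $B_{\mathbf W}(c,h/2)$ meets $\mathcal X$. Let $N(B)$ be the number of inputs in $B$. For $y\in\mathbb R^n$ define
$$\|y\|_{\mathbf W}=\max_B\ \frac{1}{\sqrt{N(B)}}\Big|\sum_{a:X_a\in B}y_a\Big|,$$
where $B$ ranges over the admissible balls of $\rho_{\mathbf W}$ with $N(B)\ge1$.

**Definition 2 ($k$-pass procedure)** *A $k$-pass procedure with tolerance $\eta\in(0,1]$ knows $\mathbf X$ and may be randomized. In pass $p=1,\dots,k$ it names an allowed matrix $\mathbf W^p$, which may depend on earlier answers. It then receives an answer $\tilde{\mathbf Y}^p\in\mathbb R^n$ that is* valid, *meaning that $\|\tilde{\mathbf Y}^p-\mathbf Y\|_{\mathbf W^p}\le\eta$. Finally it outputs any function $\hat f$. Its risk at $f$ is the supremum of $\mathbb E\|\hat f-f\|^2_{L_2(\mu)}$ over valid answering rules.*

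The same sample is used in every pass. Validity is a stringent requirement for distance-based methods. Consider an estimate $\sum_a\omega_aY_a$ at a point $x\in\mathcal X$ with $|x|\le\log n$, where $\omega_a\ge0$ is a nonincreasing function of $\rho_{\mathbf W}(x,X_a)$. This covers monotone kernels at all bandwidths, and nearest neighbors. Sort the $\omega_a$ in decreasing order and sum by parts. A valid answer changes the estimate by at most
$$\eta\sum_a\omega_a(\sqrt a-\sqrt{a-1})\le\eta\sqrt{1+\log n}\,\|\omega\|_2 .$$
Its standard deviation given $\mathbf X$ is $\|\omega\|_2$. Thus for $\eta=1/\log n$, all these estimates are simultaneously available up to a vanishing fraction of their own noise.

**Definition 3 (Efficiency)** *$\mathrm{Eff}(k,d)$ is the supremum of the $\theta\in[0,1]$ with the following property. There are tolerances $\eta_n=n^{-o(1)}$ and $k$-pass procedures whose risk, for all large $n$, is at most $n^{-2\theta\alpha_n^*(f)}$ at every $f\in\mathcal F$.*

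### 2.2 Rough intuition

This paragraph is not used in the proofs. A ball with semi-axes $n^{-u_i}$ gives accuracy $n^{-\alpha}$ when $2\alpha+\sum u_i\le1$ and $u_i\ge\alpha-\ell_i$ for all $i$. Suppose that $j$ relevant coordinates are known, and that a part $S$ of the unit budget is unspent. The next relevant coordinate could be any of the others, so $S$ must be spread over all of them. The exponent $\alpha$ then grows by about $S/d$, and maintaining this gain on the known coordinates costs about $jS/d$. After $k$ passes the unspent budget is about $\prod_{j\le k}(1-j/d)\approx e^{-k^2/2d}$, as in the birthday problem.

### 2.3 Main theorem

**Theorem 4** *Under either (U) or (G), the following hold.*

*(a) If $k\le d-1$, then $\mathrm{Eff}(k,d)<1$ and $\mathrm{Eff}(k,d)\le k(k+2)/(d+2)$.*

*(b) $\mathrm{Eff}(d+1,d)=1$.*

*(c) If $d\to\infty$ and $k/\sqrt d\to\tau\in[0,\infty)$, then*
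$$\mathrm{Eff}(k,d)\to\frac{G(\tau)}{1+G(\tau)},\qquad G(\tau)=\tau\int_0^\tau e^{(\tau^2-x^2)/2}\,dx .$$

*The achievability statements use diagonal weights and hold even with tolerance $\eta=1$.*

## 3. A Lower Bound for $k$ Passes

Fix $1\le k\le d-1$ and an integer $s\ge1$. Theorem 4 only needs $s=1$. Larger values show that the obstruction persists for smooth targets. Define $\alpha_0=0$, $S_0=1$ and
$$\alpha_l=\alpha_{l-1}+\frac{S_{l-1}}{d+2s},\qquad S_l=\frac{d-l}{d+2s}\,S_{l-1}.$$
Then $\alpha_k\le k/(d+2s)$, and induction gives
$$S_l=(d-l)(\alpha_l-\alpha_{l-1})=1-2s\alpha_l-\sum_{j=1}^l(\alpha_l-\alpha_{j-1}). \tag{2}$$

**Theorem 5** *For every $\epsilon>0$ there are $p_0>0$ and $n_0$, depending only on $d,s,\epsilon$, such that the following holds for all $n\ge n_0$ and $\eta\in(0,1]$. For every $k$-pass procedure with tolerance $\eta$, there are $f\in\mathcal F$ and a valid answering rule such that:*

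*(i) $f$ depends on $k$ coordinates $i_1,\dots,i_k$, it satisfies $\lambda_{i_j}\le\eta n^{-s\alpha_{j-1}}$, and its partial derivatives of order at most $s$ are bounded by $1$;*

*(ii) for an independent $X\sim\mu$, $\ \mathbb P\big(|\hat f(X)-f(X)|\ge\eta n^{-s\alpha_k-\epsilon}\big)\ge p_0$.*

**Remark 3.1** *Polynomially small tolerances do not remove the barrier. Take $s=1$ and $\eta=n^{-b}$ with $b<1/2$. The function in Theorem 5 has $\alpha^*\ge b+(1-2b)/(k+2)$, while the exponent attained is at most $b+k/(d+2)$. So the oracle exponent is missed whenever $k(k+2)<(1-2b)(d+2)$.*

### 3.1 Waves that a metric cannot see

For each $\mathbf W$, fix measurably an orthonormal eigenbasis $v_1,\dots,v_d$ with eigenvalues $w_1\ge\dots\ge w_d$. Use coordinate vectors when $\mathbf W$ is diagonal. Let $P_j$ be the projection onto $\mathrm{span}(v_j,\dots,v_d)$, and define
$$\Omega_{\mathbf W}(\zeta)=\prod_{j=1}^d\max(1,|P_j\zeta|).$$
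This quantity depends on the order of the eigenvalues but not on their sizes. In particular, a frequency along the least weighted direction is counted $d$ times. The next two lemmas are proved in Appendix B.

**Lemma 6 (Fourier decay, uniformly in the metric)** *Let $\nu$ be the standard Gaussian measure. For every $\mathbf W\succeq0$, every ball $B=B_{\mathbf W}(c,h)$ and every $\zeta\in\mathbb R^d$, with $\Omega=\Omega_{\mathbf W}(\zeta)$,*
$$\Big|\int_Be^{\mathrm i\langle\zeta,x\rangle}d\nu(x)\Big|\le C_d\,(1+|c|)^{2d}\,\log(2\Omega)\sqrt{\nu(B)/\Omega}.$$

Under (G) let $\chi\equiv1$. Under (U) fix a smooth $\chi:\mathbb R\to[0,1]$ that is compactly supported in $(0,1)$ and equals $1$ on $[\frac1{8d},1-\frac1{8d}]$. For $I\subset[d]$ let $\chi_I(x)=\prod_{i\in I}\chi(x_i)$. In both settings $\int_Q\chi_I\,dx\ge3/4$.

**Lemma 7 (Invisible waves)** *Let $\epsilon,c_0>0$. Let $\psi(x)=\chi_I(x)\cos\langle\zeta,x\rangle$ be nonrandom, with $|\zeta_i|\le2\pi$ for $i\notin I$. With probability at least $1-2n^{-2}$, for all allowed $\mathbf W$ and all $b\in[0,1/2]$,*
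$$\Omega_{\mathbf W}(\zeta)\ge c_0n^{1-2b}\quad\Longrightarrow\quad\|\psi(\mathbf X)\|_{\mathbf W}\le C(d,\epsilon,c_0)\,n^{b+\epsilon}.$$

### 3.2 A multiscale staircase

A *parameter* $\pi$ consists of distinct coordinates $i_1,\dots,i_k$ and integers $m_{j,l}\in\{1,\dots,kd+1\}$ for $1\le j\le l\le k$. The number of parameters does not depend on $n$. For $0\le l\le k$ put
$$I_l=\{i_1,\dots,i_l\},\qquad \zeta_l=\sum_{j=1}^lm_{j,l}\,n^{\alpha_l-\alpha_{j-1}}e_{i_j},\qquad A_l=\eta\,n^{-s\alpha_l-(l+1)\epsilon}.$$
Define
$$g_l(x)=A_l\chi_{I_l}(x)\cos\big(\langle\zeta_l,x\rangle+2\pi x_{i_{l+1}}\big)\quad(l<k),\qquad g_k(x)=A_k\chi_{I_k}(x)\cos\langle\zeta_k,x\rangle,$$
and let $f_{\pi,\pm}=g_0+\dots+g_{k-1}\pm g_k$. For $l<k$, the term $g_l$ introduces a new coordinate, whose effect oscillates rapidly in all the earlier ones.

**Lemma 8** *For large $n$, every $f_{\pi,\pm}$ belongs to $\mathcal F$ and satisfies Theorem 5(i).*

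**Proof** The derivatives of $g_l$ of order at most $s$ are $O(A_ln^{s\alpha_l})=o(1)$. This gives the derivative bounds and membership in $\mathcal L$.

Consider the coordinate $i_j$. The terms $g_l$ with $l<j-1$ do not depend on it. For $l\ge j$, the slope of $g_l$ along it is $O(A_ln^{\alpha_l-\alpha_{j-1}})=O(n^{-\epsilon}A_{j-1})$. The remaining term $g_{j-1}$ has slope at most $2\pi A_{j-1}$. Since $\int_{1/4}^{3/4}|\sin(\phi+2\pi x)|\,dx=1/\pi$ for every $\phi$,
$$\int\Delta_{i_j}g_{j-1}\,dx=\frac4\pi A_{j-1}\int_Q\chi_{I_{j-1}}\,dx\ge\frac3\pi A_{j-1}.$$
Hence $\lambda_{i_j}\le(2\pi+o(1))A_{j-1}$ and $\int\Delta_{i_j}f\ge(3/\pi-o(1))A_{j-1}$. The claims follow because $3/\pi>2\pi/8$. ∎

**Lemma 9 (Choice of frequencies)** *Let $1\le l\le k$, and let $\mathbf W^1,\dots,\mathbf W^l$ and $i_1,\dots,i_l$ be given. Suppose that, for each $p\le l$, the last eigenvector of $\mathbf W^p$ has a coordinate of largest modulus in $I_l$. Then $m_{1,l},\dots,m_{l,l}$ can be chosen so that $\Omega_{\mathbf W^p}(\zeta_l)\gtrsim n^{1-2s\alpha_l}$ for all $p\le l$.*

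**Proof** Fix $p\le l$ and $j\le d$, and let $P_j$ refer to $\mathbf W^p$. The range of $P_j$ contains a unit vector $v$ with $|\langle v,e_{i_q}\rangle|\ge d^{-1/2}$ for some $q\le\min(j,l)$. Indeed, for $j>l$ we can take the last eigenvector. For $j\le l$ the range has codimension $j-1$, so it meets $\mathrm{span}(e_{i_1},\dots,e_{i_j})$ nontrivially.

With the other multipliers fixed, at most one value of $m_{q,l}$ gives $|\langle v,\zeta_l\rangle|<n^{\alpha_l-\alpha_{q-1}}/(2\sqrt d)$. So each of the at most $kd$ pairs $(p,j)$ excludes a fraction at most $1/(kd+1)$ of the choices. For a choice that is not excluded,
$$|P_j\zeta_l|\ge \frac{n^{\alpha_l-\alpha_{\min(j,l)-1}}}{2\sqrt d}\qquad\text{for all }p\text{ and }j.$$
By (2), these exponents sum over $j$ to $1-2s\alpha_l$. ∎

### 3.3 Proof of Theorem 5

For the target $f_{\pi,\pm}$, we answer pass $p$ with
$$\xi+(g_0+\dots+g_{p-1})(\mathbf X) \tag{3}$$
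if this is valid, and with $\mathbf Y$ otherwise.

We compare these runs with a *reference run*. It uses the same $\mathbf X$, $\xi$ and internal randomness, and it builds a random parameter $\Pi$ as it goes. When the procedure names $\mathbf W^p$, the reference run does three things.

1. It chooses $i_p\notin I_{p-1}$ to maximize the modulus of the corresponding coordinate of the last eigenvector of $\mathbf W^p$.
2. It chooses $\zeta_p$ by Lemma 9.
3. It answers with (3), which involves only quantities already chosen.

Call the resulting output $\hat f^{\mathrm{ref}}$.

Let $\mathcal E$ be the event that Lemma 7 holds for all the waves $g_l/A_l$ of all parameters, with a sufficiently small constant $c_0$. Then $\mathbb P(\mathcal E)\ge1/2$ for large $n$. Adding $2\pi e_{i_{l+1}}$ to $\zeta_l$ changes $\Omega$ by a bounded factor. Hence, on $\mathcal E$, the reference run satisfies
$$\|g_l(\mathbf X)\|_{\mathbf W^p}\lesssim A_ln^{s\alpha_l+\epsilon}\le\eta n^{-\epsilon}\qquad(1\le p\le l\le k).$$
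For large $n$, all its answers are therefore valid for both targets $f_{\Pi,\pm}$. By induction on $p$, on $\mathcal E\cap\{\Pi=\pi\}$ the runs with targets $f_{\pi,+}$ and $f_{\pi,-}$ both coincide with the reference run.

At any $x$ with $|g_k(x)|\ge A_k/2$, the value $\hat f^{\mathrm{ref}}(x)$ misses one of these two targets by at least $A_k/2$. Such points have $\mu$-measure at least a constant $p_1>0$. This is because $\chi_{I_k}=1$ on $[1/4,3/4]^d$ and the frequency along $i_1$ tends to infinity. Consequently,
$$\sum_{\pi,\pm}\mathbb P_{f_{\pi,\pm}}\big(|\hat f(X)-f_{\pi,\pm}(X)|\ge A_k/2\big)\ge p_1\,\mathbb P(\mathcal E).$$
The sum has a bounded number of terms, so one of them is at least a constant $p_0$. Finally, $A_k/2\ge\eta n^{-s\alpha_k-(k+2)\epsilon}$ for large $n$. Replacing $\epsilon$ by $\epsilon/(k+2)$ finishes the proof. ∎

## 4. Estimating the Weights in $k$ Passes

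### 4.1 A single pass

Let $u_1,\dots,u_d\ge0$ with $\sum u_i\le1$, and take the diagonal weights $\mathbf W_i=n^{2u_i}$. Let $\hat f(x)$ be the average of the answer over $B_{\mathbf W}(x,1)$, truncated to $[-1,1]$. Set $\hat f(x)=0$ if the ball contains no input or if $|x|>\log n$. As in GW, compute the empirical averages $\nabla_i=\mathbb E_n\Delta_i\hat f(X)$. Define
$$E=\min\Big\{\tfrac12\Big(1-\sum_iu_i\Big),\ \min_i(\ell_i+u_i)\Big\}.$$
The next lemma is proved in Appendix A. In this section, all $o(1)$ terms are uniform over $f\in\mathcal F$.

**Lemma 10** *Let $f\in\mathcal F$. With probability $1-O(n^{-2})$, uniformly over all such $(u_i)$ and all answers valid for $\eta=1$,*
$$\|\hat f-f\|_{L_2(\mu)}\le n^{-E+o(1)},\qquad \min\{\log_n(1/\nabla_i),E\}=\min\{\ell_i,E\}+o(1).$$

### 4.2 The multi-pass procedure

Fix $\gamma\in(0,1)$. The procedure maintains a level $\beta$, a set $K$ of discovered coordinates, and estimates $\hat\ell_i<\beta$ for $i\in K$. Initially $\beta=0$ and $K=\emptyset$. Write
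$$r=|K|,\qquad V=1-2\beta-\sum_{i\in K}(\beta-\hat\ell_i).$$
Thus $V$ is the unspent budget. Each pass consists of four steps.

1. Set $u=(1-\gamma)V/(d+2)$ and $\bar\beta=\beta+u+\gamma V/(r+2)$.
2. Run the pass of Section 4.1 with $u_i=\bar\beta-\hat\ell_i$ for $i\in K$, and $u_i=u$ for $i\notin K$.
3. For $i\notin K$ set $\hat\ell_i=\max\{\beta,\log_n(1/\nabla_i)\}$. Let $\hat m=\min_{i\notin K}\hat\ell_i$, with $\min\emptyset=\infty$.
4. Move to the level $\beta'=\min(\bar\beta,\hat m+u)-\gamma u$. Add to $K$ every $i\notin K$ with $\hat\ell_i<\beta'$, and freeze its estimate.

The output is the fit from the last pass. Discovered coordinates receive weights proportional to $n^{-2\hat\ell_i}$, which are squared gradient weights. All other coordinates share a common floor. The fraction $\gamma$ of the budget lets the procedure cross gaps between slopes quickly.

The definitions give $(r+2)(\bar\beta-\beta)+(d-r)u=V$, which is equivalent to
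$$2\bar\beta+\sum_iu_i=1. \tag{4}$$
Call a pass *idle* if it adds nothing to $K$. Let $\kappa=(1-\gamma)^2/(d+2)$.

**Lemma 11 (Progress)** *Whatever the data, every pass satisfies*
$$\beta'\ge\beta+\kappa V,\qquad 2\gamma u\le V'\le\big(1-\kappa(r+2)\big)V.$$
*An idle pass also satisfies $V'\le(1-\gamma)V$.*

**Proof** Assume inductively that $V>0$. Both $\bar\beta$ and $\hat m+u$ are at least $\beta+u$, which gives the first claim. Next,
$$V'=V-(r+2)(\beta'-\beta)-\sum_{i\text{ new}}(\beta'-\hat\ell_i),$$
and each term of the last sum lies in $(0,u]$. This gives the upper bound on $V'$. The lower bound follows from $\beta'\le\bar\beta-\gamma u$ and the identity preceding (4).

In an idle pass $\hat m\ge\beta'$, which rules out $\beta'=\hat m+(1-\gamma)u$. So $\beta'=\bar\beta-\gamma u\ge\beta+\gamma V/(r+2)$, and the last claim follows. ∎

In particular, during $k$ passes $u$ stays above a positive constant depending only on $d,k,\gamma$. Let $\beta_j,V_j,r_j$ denote the values after $j$ passes.

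**Lemma 12 (Correctness)** *On the event of Lemma 10,*
$$\|\hat f-f\|_{L_2(\mu)}\le n^{-\beta_k+o(1)},\qquad\alpha^*\le\beta_k+\frac{V_k}{r_k+2}+o(1).$$

**Proof** We show by induction that
$$\ell_i=\hat\ell_i+o(1)\quad(i\in K),\qquad\ell_i\ge\beta-o(1)\quad(i\notin K). \tag{5}$$
This holds initially. Suppose it holds before a pass, and let $m=\min_{i\notin K}\ell_i$. By (4) and (5),
$$E=\min(\bar\beta,m+u)+o(1)\ge\beta+u-o(1).$$
Lemma 10 and (5) then give
$$\min(\hat\ell_i,E)=\min(\ell_i,E)+o(1)\qquad(i\notin K). \tag{6}$$

If $m<E-u/2$, then (6) gives $\hat m=m+o(1)$. Otherwise $m+u\ge E+u/2$, which forces $E=\bar\beta+o(1)$, and (6) gives $\hat m+u>\bar\beta$ for large $n$. In both cases $\beta'=E-\gamma u+o(1)$.

So $\beta'$ lies below $E$ by a fixed margin, and (6) yields (5) for the new state. Lemma 10 also bounds the error of this pass by $n^{-\beta'+o(1)}$.

Finally, for the last set $K$, equations (1) and (5) give
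$$1\ge2\alpha^*+\sum_{i\in K}(\alpha^*-\hat\ell_i)-o(1)=1-V_k+(r_k+2)(\alpha^*-\beta_k)-o(1).\qquad∎$$

### 4.3 Proof of Theorem 4

**Upper bounds on the efficiency.** Let $k\le d-1$ and apply Theorem 5 with $s=1$. The risk at the resulting $f$ is at least $p_0\eta_n^2n^{-2\alpha_k-2\epsilon}$. We have $\ell_{i_j}\ge\alpha_{j-1}$, and all other $\ell_i$ are infinite. So (1) and (2) give $\alpha^*\ge\alpha_k+S_k/(k+2)$. Letting $\epsilon\to0$,
$$\mathrm{Eff}(k,d)\le\frac{H_{k,d}}{1+H_{k,d}}<1,\qquad H_{k,d}=\frac{(k+2)\alpha_k}{S_k}=\frac{k+2}{d+2}\sum_{j=0}^{k-1}\prod_{l=j+1}^k\frac{d+2}{d-l}.$$
The bounds $\alpha_k\le k/(d+2)$ and $\alpha^*\ge1/(k+2)$ give the rest of (a), and also (c) for $\tau=0$.

If $k/\sqrt d\to\tau>0$, the product equals $\exp\big((k^2-j^2)/2d+O(d^{-1/2})\big)$, uniformly in $j$. Convergence of Riemann sums gives $H_{k,d}\to G(\tau)$.

**Lower bounds on the efficiency.** Use the procedure of Section 4.2. Failure of the event in Lemma 10 adds $O(n^{-2})$ to the risk. This is negligible, since $\alpha^*\le1/2$.

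Among $d+1$ passes at least one is idle, so $V_{d+1}\le1-\gamma$. Lemma 12 gives $\beta_{d+1}\ge\alpha^*-(1-\gamma)/2-o(1)$. Since $\alpha^*\ge1/(d+2)$, letting $\gamma\to1$ proves (b).

For (c), let $H=(r_k+2)\beta_k/V_k$. By Lemma 12, if $H\ge H_0$ in every run, then $\mathrm{Eff}(k,d)\ge H_0/(1+H_0)$. Take $\gamma=d^{-1/4}$ and $j_0=\lceil d^{1/3}\rceil$.

If at least $j_0$ passes are idle, then $V_k\le\exp(-d^{1/12})$ and $\beta_k\ge\kappa$. So $H\ge2\kappa\exp(d^{1/12})$, which tends to infinity.

Otherwise $r_j\ge j-j_0$ for all $j\le k$. Lemma 11 gives $V_{j+1}\le V_je^{-\kappa(j-j_0)}$ and $\beta_k\ge\kappa\sum_{j<k}V_j$. Therefore
$$H\ge(k-j_0)\,\kappa\sum_{j=0}^{k-1}\exp\Big(\kappa\sum_{l=j}^{k-1}(l-j_0)\Big).$$
Since $\kappa d\to1$ and $j_0=o(\sqrt d)$, the right side tends to $G(\tau)$. ∎

## 5. Discussion

### 5.1 GW on the original data

The worst-case answers of Definition 2 can be replaced by a little random noise. A *procedure with noisy summaries* works on the true outputs as follows.

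- In pass $p$ it chooses an allowed $\mathbf W^p$ and $M$ functions $T:\mathbb R^n\to\mathbb R$ that are $1$-Lipschitz for $\|\cdot\|_{\mathbf W^p}$.
- For each of them it observes $T(\mathbf Y)+\delta Z$, where $\delta\in(0,1]$ and the $Z$ are independent standard normals.
- After $k$ passes it predicts at $x$ by the exact average of $\mathbf Y$ over an admissible ball $B(x)$ of $\mathbf W^k$. It predicts $0$ if it selects no ball containing an input.

All choices may depend on the inputs and on earlier observations.

**Corollary 13** *Let $k\le d-1$ and $\epsilon>0$, and suppose that $M$ and $1/\delta$ are $n^{o(1)}$. For large $n$, every $k$-pass procedure with noisy summaries has $\mathbb E\|\hat f-f\|^2_{L_2(\mu)}\ge n^{-2s\alpha_k-\epsilon}$ at some $f\in\mathcal F$ that depends on $k$ coordinates and has derivatives up to order $s$ bounded by $1$.*

**Proof** Take $p_0$ from Theorem 5 and let $\eta=p_0\delta/(2kM+2)$. Let $U(x)=N(B(x))^{-1/2}$, or $U(x)=0$ if no ball containing an input is selected. Add $\delta ZU(x)$ to the prediction. At the test point $X$, this amounts to observing one more noisy summary, namely the normalized sum over $B(X)$.

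Running this modified procedure on the answers $\tilde{\mathbf Y}^p$ gives a procedure as in Definition 2. Given the sample and a common history, each of its $kM+1$ observations is within total variation $\eta/\delta$ of the one made on $\mathbf Y$. So the two runs can be coupled to agree with probability at least $1-p_0/2$.

Let $\mathcal R$ be the mean squared error of the original procedure at the function supplied by Theorem 5. Part (ii) of that theorem and Markov's inequality give
$$\sqrt{\mathcal R}+\mathbb EU(X)\ge\tfrac12p_0\,\eta\,n^{-s\alpha_k-\epsilon}. \tag{7}$$

It remains to bound $\mathbb EU(X)$. Condition on $\mathbf X$, $X$ and any internal randomness. The joint density of $\xi$ and the $kM$ observations $o_l$ is proportional to
$$\exp\Big(-\frac{|\xi|^2}2-\sum_l\frac{(o_l-T_l(\mathbf Y))^2}{2\delta^2}\Big).$$
For fixed $o$, the functions $T_l$ and the ball $B(X)$ are fixed. When $U(X)>0$, let $v\in\mathbb R^n$ be the unit vector proportional to the indicator of the inputs in $B(X)$. As a function of $\xi$, the error $\hat f(X)-f(X)$ has derivative $U(X)$ along $v$. Since $\|v\|_{\mathbf W}\le1$ for every $\mathbf W$, the log-density has derivative along $v$ at most $\|\xi\|_{\mathbf W^k}+\sum_l|Z_l|/\delta$ in absolute value.

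Integration by parts in $\xi$, Cauchy–Schwarz and Lemma 15 give
$$\mathbb EU(X)\le\sqrt{\mathcal R}\,\big(C\sqrt{\log n}+kM/\delta\big).$$
Combine this with (7) and decrease $\epsilon$. ∎

To apply the corollary to GW, take setting (U), a box kernel and a step $t\le1$. Let $N_\pm$ count the inputs in the balls around $X\pm te_i$. The event $A_{n,i}(X)$ of Kpotufe et al. (2016) requires the concentric balls of half the radius to contain inputs, so both balls are admissible. Their statistic $\nabla_{n,i}$ is therefore Lipschitz for $\|\cdot\|_{\mathbf W}$, with constant
$$\varsigma_i=\frac1{2t}\,\mathbb E_n\big[(N_+^{-1/2}+N_-^{-1/2})\mathbf 1\{A_{n,i}(X)\}\big].$$
This is the average standard deviation of the two fits being subtracted, divided by $t$.

Corollary 13 thus applies once each $\nabla_{n,i}$ is perturbed by Gaussian noise of standard deviation $\varsigma_i/\log n$. The weights and bandwidths may be any functions of the inputs and the perturbed values, including all powers and thresholds. Tuning by exact cross-validation is not covered.

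### 5.2 Without comparable differences and slopes

The restriction to $\mathcal F$ is what makes $\sqrt d$ passes enough. Without it, any fixed positive efficiency needs exponentially many passes.

**Proposition 14** *If $\mathcal F$ is replaced by $\mathcal L$ in Definition 3, the efficiency of $k$ passes is at most $4(\log_2k+3)/d$.*

**Proof** Let $r=\lfloor\log_2k\rfloor+1$ and $j=\lfloor d/4\rfloor$. We may assume $4(r+2)<d$, since otherwise the bound is trivial. Use a reference run in which every answer is $\xi$.

In each pass, $\sum_i(1-|P_je_i|^2)=j-1$. So fewer than $d/2$ coordinates have $|P_je_i|^2<1/2$. A uniformly random $r$-set consists only of such coordinates with probability at most $2^{-r}<1/k$. Hence some $r$-set $I$ contains, for each pass, an $i$ with $|P_je_i|^2\ge1/2$.

Put $b=1/(j+2)$. Apply the counting argument of Lemma 9 to the unit vectors $P_je_i/|P_je_i|$, one for each pass. It gives $\zeta=n^b\sum_{i\in I}m_ie_i$, with $m_i\in\{1,\dots,k+1\}$, such that $|P_j\zeta|\gtrsim n^b$ in every pass. Thus $\Omega_{\mathbf W^p}(\zeta)\gtrsim n^{jb}=n^{1-2b}$ for all $p$.

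The functions $\pm\eta n^{-b-2\epsilon}\chi_I\cos\langle\zeta,\cdot\rangle$ belong to $\mathcal L$ for large $n$, and there are boundedly many of them. By Lemma 7, with probability tending to one, the answers $\xi$ are valid for both signs of the selected function. The argument of Section 3.3 then gives risk $\gtrsim\eta^2n^{-2b-4\epsilon}$ at one function of the family. Its oracle exponent is at least $1/(r+2)$. So the efficiency is at most $(r+2)/(j+2)\le4(r+2)/d$. ∎

### 5.3 Final Remarks and Future Directions

Kpotufe et al. (2016) ask how to detect convergence of a multi-pass scheme. For the procedure of Section 4 and $f\in\mathcal F$, Lemma 12 gives an answer. The observable quantity $V/(r+2)$ bounds the remaining gap to the oracle exponent, up to $o(1)$.

Our results concern worst-case exponents. The hard functions depend on $n$, and the constants, including $p_0$, deteriorate quickly with $d$. The results therefore do not contradict the gains observed after two passes on real data.

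Several questions remain open. We do not know whether the same curve holds for full matrices on the cube, or for local polynomial and kernel ridge fits. Metrics that vary with location also fall outside the model, since they can test different weights in different regions during one pass.

## Appendix A. Sampling lemmas

We use the relative Vapnik–Chervonenkis inequalities in the following form (see Boucheron et al., 2005, Theorem 5.1). For a class of sets of finite VC dimension, with probability at least $1-n^{-2}$, every set $A$ in the class satisfies
$$|N(A)-n\mu(A)|\le C\big(\sqrt{N(A)\log n}+\log n\big).$$
Here $C$ depends only on the VC dimension.

**Lemma 15** *Fix a measurable $\psi:\mathcal X\to[-1,1]$. With probability at least $1-2n^{-2}$, all balls $B$ of all metrics satisfy*
$$n\mu(B)\le C(N(B)+\log n),\qquad\Big|\sum_{X_a\in B}\psi(X_a)-n\int_B\psi\,d\mu\Big|\le C\big(\sqrt{N(B)\log n}+\log n\big).$$
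*Moreover, $\xi^*=\sup_{\mathbf W}\|\xi\|_{\mathbf W}$ satisfies $\mathbb E(\xi^*)^2\le C\log n$ and $\mathbb P(\xi^*>C\sqrt{\log n})\le n^{-2}$. The constant $C$ depends only on $d$.*

**Proof** Balls are sublevel sets of quadratic polynomials, so their VC dimension is bounded in terms of $d$. The same is true of the sets $B\cap\{\pm\psi>y\}$, because for each sign the sets $\{\pm\psi>y\}$ are nested. Apply the inequality above to both classes, and integrate over $y\in[0,1]$ for the second. Given $\mathbf X$, Sauer's lemma shows that $\xi^*$ is a maximum of at most $n^C$ absolute values of standard normals. ∎

**Proof [Lemma 10]** Let $\varphi$ be the density of $\mu$. Take $x\in\mathcal X$ with $|x|\le\log n$. The ball $B=B_{\mathbf W}(x,1)$ contains the box around $x$ with half-sides $n^{-u_i}/(\sqrt d\log n)$. On at least a $2^{-d}$ fraction of this box, the density is $\gtrsim\varphi(x)$. Hence
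$$\mu(B)\gtrsim(\log n)^{-d}\varphi(x)\,n^{-\sum u_i}.$$

If $B$ contains an input, the error at $x$ is at most $\sum_i\lambda_in^{-u_i}+(1+\xi^*)/\sqrt{N(B)}$. The error is also always at most $2$. On the events of Lemma 15, use the first bound when $n\mu(B)\ge2C\log n$ and the second otherwise. This gives
$$|\hat f(x)-f(x)|\lesssim n^{-E}+\sqrt{\frac{\log n}{n\mu(B)}}\lesssim n^{-E}\big(1+(\log n)^{d}\varphi(x)^{-1/2}\big).$$
Square and integrate over $|x|\le\log n$. The remaining region has measure $O(n^{-2})$, so the $L_2$ bound follows.

Since $\varphi$ is bounded below on $Q$, we also get $|\nabla_i-\mathbb E_n\Delta_if|\le n^{-E+o(1)}$. The variable $\Delta_if(X)$ lies in $[0,\lambda_i]$, and its mean is $\gtrsim\lambda_i$ because $f\in\mathcal F$. By Hoeffding's inequality, $\lambda_i\lesssim\mathbb E_n\Delta_if\le\lambda_i$ for all $i$, except with exponentially small probability. Thus $\nabla_i+n^{-E}$ and $\lambda_i+n^{-E}$ agree up to a factor $n^{o(1)}$, which is the second claim. ∎

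## Appendix B. Fourier properties of the balls of $(\mathcal X,\rho_{\mathbf W})$

### B.1 The Gaussian estimate

**Proof [Lemma 6]** After a rotation and a rescaling of $\mathbf W$, we have $B=\{q\le1\}$ with $q(x)=\sum_jw_j(x_j-c_j)^2$. Put $R=1+|c|$.

Suppose first that $w_1\le1/(2dR^2\Omega)$. Markov's inequality gives $\nu(B^c)\le1/(2\Omega)$, so $\nu(B)\ge1/2$. The integral is at most $e^{-|\zeta|^2/2}+1/(2\Omega)$ in modulus. This is $\lesssim1/\Omega$ because $\Omega\le\max(1,|\zeta|)^d$, and the claim follows. From now on, assume $w_1>1/(2dR^2\Omega)$.

*Step 1: an integral representation.* Let $L\ge1$, to be chosen below, and write $z=L+\mathrm iy$. Fourier inversion of $a\mapsto e^{-La}\mathbf 1\{a>0\}$ gives, for $q\ne1$,
$$\mathbf 1\{q\le1\}=\lim_{T\to\infty}\frac1{2\pi}\int_{-T}^Te^{z(1-q)/2}\,\frac{dy}z .$$
The inverted function has bounded variation, so the partial integrals are bounded uniformly in $T$ and $q\ge0$. We may therefore integrate against $e^{\mathrm i\langle\zeta,x\rangle}d\nu$ under the limit.

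The resulting Gaussian integral is a product over $j$ of the factors
$$(1+zw_j)^{-1/2}\exp\Big(-\frac{c_j^2}2+\mathrm ic_j\zeta_j+\frac{(c_j-\mathrm i\zeta_j)^2}{2(1+zw_j)}\Big).$$
Put $\sigma_j=1+Lw_j$ and $\phi_j=(\sigma_j+y^2w_j^2/\sigma_j)^{1/2}$. Then $|1+zw_j|=\sigma_j^{1/2}\phi_j$, and completing the square gives
$$\mathrm{Re}\,\frac{(c_j-\mathrm i\zeta_j)^2}{1+zw_j}=\frac{c_j^2}{\sigma_j}-\frac{(\zeta_j+yw_jc_j/\sigma_j)^2}{\phi_j^2}.$$
Therefore
$$\Big|\int_Be^{\mathrm i\langle\zeta,x\rangle}d\nu\Big|\le e^{-J}\prod_j\sigma_j^{-1/4}\int_{\mathbb R}\frac{\Phi(y)}{|z|}\,dy, \tag{8}$$
where
$$2J=\sum_jc_j^2\Big(1-\frac1{\sigma_j}\Big)-L,\qquad\Phi(y)=\prod_j\phi_j^{-1/2}\exp\Big(-\frac{(\zeta_j+yw_jc_j/\sigma_j)^2}{2\phi_j^2}\Big).$$

*Step 2: the choice of $L$.* Define $x^0$ by $x^0_j=c_j(1-1/\sigma_j)$. Direct calculation gives
$$q(x^0)=\sum_j\frac{w_jc_j^2}{\sigma_j^2}\le\frac{|c|^2}L,\qquad2J=|x^0|^2+L\big(q(x^0)-1\big).$$
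Take the least $L\ge1$ for which $q(x^0)\le1$. Then $L\le R^2$ and $x^0\in B$. Either $L=1$ or $q(x^0)=1$, so $2J\ge|x^0|^2-1$.

By convexity, $B$ contains all the points $(1-R^{-2})x^0+R^{-2}(c+x')$ with $\sum_j(1+w_j)x_j'^2\le1$. Since $|x^0|\le|c|$ and $|c-x^0|\le|c|$, these points lie within $1/R$ of $x^0$ and have squared norm at most $|x^0|^2+3$. Hence
$$\nu(B)\gtrsim R^{-2d}e^{-|x^0|^2/2}\prod_j(1+w_j)^{-1/2}.$$
It follows that
$$e^{-J}\prod_j\sigma_j^{-1/4}\lesssim R^d\sqrt{\nu(B)}. \tag{9}$$

*Step 3: the integral of $\Phi$.* Each $\phi_j$ is an increasing function of $w_j$, so $\phi_1\ge\dots\ge\phi_d\ge1$. Let $\Lambda=\max(1,\max_j|\zeta_j|/\phi_j)$. The ordering gives $\max(1,|P_j\zeta|)\le\sqrt d\,\Lambda\phi_j$, and therefore
$$\Omega\lesssim\Lambda^d\prod_j\phi_j .$$
Since $|y|w_j/\sigma_j\le\phi_j$, the product of the exponentials in $\Phi$ is at most $\exp(-(\Lambda-R)_+^2/2)\lesssim(R/\Lambda)^{d/2}$. Thus
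$$\Phi(y)\lesssim R^{d/2}\Omega^{-1/2}\qquad\text{for all }y.$$
Also $\phi_1\ge|y|w_1/\sqrt{\sigma_1}\gtrsim|y|/(R^3\Omega)$, so $\Phi(y)\lesssim(R^3\Omega/|y|)^{1/2}$. Use the first bound for $|y|\le R^3\Omega^2$ and the second beyond that point. This gives
$$\int\frac{\Phi(y)}{|z|}\,dy\lesssim R^{d/2}\,\Omega^{-1/2}\log(2R\Omega).$$
Combining this with (8) and (9) proves the lemma. ∎

### B.2 The cube and the sample

**Proof [Lemma 7]** We may assume $\epsilon<1/4$. We first show that every admissible ball satisfies
$$\Big|\int_B\chi_I(x)e^{\mathrm i\langle\zeta,x\rangle}d\mu\Big|\lesssim(\log n)^{2d}\sqrt{\mu(B)}\ \Omega_{\mathbf W}(\zeta)^{\epsilon-1/2}. \tag{10}$$
Under (G) this follows directly from Lemma 6.

Under (U), let $g(x)=\chi_I(x)e^{\mathrm i\langle\zeta,x\rangle+|x|^2/2}\mathbf 1_Q(x)$. By Plancherel's theorem, the left side of (10) is at most a constant times
$$\int|\hat g(\zeta')|\,\Big|\int_Be^{\mathrm i\langle\zeta',x\rangle}d\nu\Big|\,d\zeta'. \tag{11}$$
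Put $D=1+|(\zeta'-\zeta)_I|$, where the subscript restricts a vector to the coordinates in $I$. The function $g$ is a product of functions of one variable. Those indexed by $I$ are modulations of a fixed smooth function with compact support. The others are supported in $[0,1]$ and have uniformly bounded variation. Hence
$$|\hat g(\zeta')|\lesssim D^{-3d}\prod_{i\notin I}(1+|\zeta'_i|)^{-1}.$$

Because $\mathbf W$ is diagonal, each $P_j$ is a coordinate projection. So $|P_j\zeta|\le|P_j\zeta'|+D+2\pi\sqrt d$, and $\Omega_{\mathbf W}(\zeta)\lesssim D^d\,\Omega_{\mathbf W}(\zeta')$. We also have $\Omega_{\mathbf W}(\zeta')\ge\max(1,|\zeta'|)$. Together these give
$$\frac{\log(2\Omega_{\mathbf W}(\zeta'))}{\Omega_{\mathbf W}(\zeta')^{1/2}}\lesssim D^d\,\Omega_{\mathbf W}(\zeta)^{\epsilon-1/2}\prod_{i\notin I}(1+|\zeta'_i|)^{-\epsilon/(2d)}.$$
Insert Lemma 6 and these bounds into (11). The integral over $\zeta'$ converges, and we obtain (10) with $\nu(B)$ in place of $\mu(B)$.

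To compare the two measures, let $h_i=\min(1,h/\sqrt{\mathbf W_i})$. Then $\nu(B)\le\prod_ih_i$. By admissibility, $B$ contains a box with half-sides $h_i/(2\sqrt d)$ centered at a point of $Q$. So $\mu(B)\gtrsim\prod_ih_i$, and (10) holds under (U) as well.

Finally, work on the event of Lemma 15. If $N(B)\ge1$, then $n\mu(B)\lesssim N(B)\log n$. By (10),
$$\frac1{\sqrt{N(B)}}\Big|\sum_{X_a\in B}\psi(X_a)\Big|\lesssim(\log n)^{2d+1}\big(1+\sqrt n\,\Omega_{\mathbf W}(\zeta)^{\epsilon-1/2}\big)\lesssim n^{b+2\epsilon}.$$
Replacing $\epsilon$ by $\epsilon/2$ finishes the proof. ∎

## References

E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. *COLT*, 2022.

A. Barron, L. Birgé, and P. Massart. Risk bounds for model selection via penalization. *Probab. Theory Related Fields*, 113, 1999.

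V. Bentkus and F. Götze. On the lattice point problem for ellipsoids. *Acta Arith.*, 80, 1997.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9, 2005.

D. Donoho and I. Johnstone. Projection-based approximation and a duality with kernel methods. *Ann. Statist.*, 17, 1989.

C. Herz. Fourier transforms related to convex sets. *Ann. of Math.*, 75, 1962.

M. Hristache, A. Juditsky, J. Polzehl, and V. Spokoiny. Structure adaptive approach for dimension reduction. *Ann. Statist.*, 29, 2001.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45, 1998.

A. Kokot, A. Hemmady, V. Thiyageswaran, and M. Meila. Local EGOP for continuous index learning. arXiv:2601.07061, 2026.

S. Kpotufe, A. Boularias, T. Schultz, and K. Kim. Gradients weights improve regression and classification. *JMLR*, 17, 2016.

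J. Lafferty and L. Wasserman. Rodeo: sparse, greedy nonparametric regression. *Ann. Statist.*, 36, 2008.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

A. Radhakrishnan, D. Beaglehole, P. Pandit, and M. Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. *Science*, 383, 2024.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1982.

S. Trivedi, J. Wang, S. Kpotufe, and G. Shakhnarovich. A consistent estimator of the expected gradient outerproduct. *UAI*, 2014.

L. Zhu, D. Davis, D. Drusvyatskiy, and M. Fazel. Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277, 2025.

L. Zhu, D. Davis, D. Drusvyatskiy, and M. Fazel. Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082, 2026.
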